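\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Randomized preconditioned Cholesky-QR\\ without subspace embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze randomized preconditioned Cholesky-QR for sketches of arbitrary
distortion. Existing bounds on the deviation from orthonormality grow with the
squared condition number of the preconditioned matrix, and experiments of Garrison
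and Ipsen suggest linear growth. We prove that the growth is at most that of the
squared \emph{logarithm}. This holds for every sketch and every column space,
provided the left singular vectors of the input are uniformly distributed within
that column space, and the input and its sketch have full numerical rank.
The reason is a law with matching upper and lower bounds. If the sketch has singular
values $\omega_1\geq\cdots\geq\omega_n>0$ on the column space, then the optimally
scaled Frobenius condition number of the preconditioned matrix has expectation of order
$n+\sum_j\sqrt{j(n-j)}\,\ln(\omega_j/\omega_{j+1})$.
We also derive a bound that does not depend on the sketch at all and holds for a small
random perturbation of any input. For rank-deficient sketches, we show that after a
shift the error depends only on the spread of the trailing singular values of the input.
\end{abstract}

\section{Introduction}
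Let $A\in\R^{m\times n}$ have rank $n$, and let $\Omega\in\R^{c\times m}$ be a
sketching matrix. Randomized preconditioned Cholesky-QR computes the triangular factor
$R_s$ of $\Omega A$, and applies Cholesky-QR to $A_1\equiv AR_s^{-1}$. The customary
justification has two parts. Cholesky-QR loses orthogonality in proportion to
$u\,\kappa(A_1)^2$, where $u$ is the unit roundoff; and $\kappa(A_1)$ is small if
$\Omega$ is a subspace embedding.

Garrison and Ipsen \cite[Section 5.2]{GI} ran their algorithm \textit{rpCholesky-QR}
with so few samples that $\kappa(A_1)$ was not small. The deviation from orthonormality
stayed well below their bound, and they fitted it by a multiple of $u\,\kappa(A_1)$.
This raises the question of how the accuracy really depends on the sketch, and whether
a subspace embedding is needed at all.

We answer the question for inputs in general position within an arbitrary column space.
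A poor sketch does make $A_1$ ill-conditioned. However, nearly all of the
ill-conditioning goes into the lengths of the columns, to which Cholesky-QR is insensitive.

\subsection{Contributions}
Let $\omega_1\geq\cdots\geq\omega_n$ be the singular values of $\Omega$ restricted to
the column space of $A$, so that $\kappa(A_1)=\omega_1/\omega_n$. Let $\beta(A_1)\geq n$
be the Frobenius condition number of $A_1$ after optimal column scaling. This quantity
controls the deviation from orthonormality and the residual (Theorem~\ref{t_fp}).
\begin{enumerate}
\item If the left singular vectors of $A$ are uniformly distributed within a fixed
column space, then for every sketch with $\omega_n>0$, and up to absolute constants,
\[
\E\,\beta(A_1)\ \asymp\ n+\sum_{j=1}^{n-1}\sqrt{j(n-j)}\,\ln\frac{\omega_j}{\omega_{j+1}}
\ \leq\ n+\frac n2\ln\kappa(A_1).
\]
This is our main result (Theorem~\ref{t_log}).
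\item With constant probability, $\beta(A_1)=O(n^2\ln n)$, however large $\kappa(A_1)$
may be. The bound extends, with a factor $1/\varepsilon$, to \emph{every} input after
a random perturbation of relative size $\varepsilon$ that leaves the column space and
$\kappa(A_1)$ unchanged (Theorem~\ref{t_tail}).
\item If the input and its sketch have full numerical rank, then the unmodified algorithm
inherits these bounds in floating point arithmetic, with worst-case rounding errors in
every step. In the setting of the first item, the deviation from orthonormality is
$O\big(mn^2u\,(1+\ln\kappa(A_1))^2\big)$ with constant probability (Theorem~\ref{t_main}).
\item After a shift, the sketch may be singular or have fewer than $n$ rows. A sketch of
numerical rank $r$ then replaces $\kappa(A)$ in the error bound of basic Cholesky-QR by
$\sigma_{r+1}(A)/\sigma_n(A)$, up to a polynomial in $n$ (Theorem~\ref{t_sing}).
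\end{enumerate}
Some randomness is necessary: for every sketch and column space there is a basis for which
the quadratic bound is attained (Remark~\ref{r_worst}).

\subsection{Existing work}
We discuss Cholesky-QR first, and then the sources of our techniques.

\paragraph{Deterministic algorithms}
The dependence on the squared condition number is analyzed in \cite{SW,YNYF}. Remedies
include repetition \cite{YNYF}, shifts \cite{FKNYY}, LU preconditioning \cite{TOO}, and
mixed precision preconditioners \cite{LF}.

\paragraph{Randomized algorithms}
Sketched preconditioners are proposed and analyzed in \cite{FGL,Bal,HSBY,CQRRPT,GI}, with
recent extensions to mixed precision \cite{GCI} and matrix-free computation \cite{BMM};
see also the survey \cite{EKN}. The analyses known to us proceed through $\kappa(A_1)$ or
the distortion of an embedding. In the worst case, an embedding requires of order $n\ln n$
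rows for a subsampled randomized Hadamard transform \cite{Tropp}, and of order $n^2$ rows
for CountSketch \cite{NNlower}.

\paragraph{Scaling and random triangular factors}
The insensitivity of the Cholesky factorization to diagonal scaling is classical
\cite{Demmel,Higham}, as is the formula for the optimal Frobenius scaling \cite{Smith}.
Section~\ref{s_scale} is an application of these ideas. Graded triangular factors, produced
by pivoting, are exploited in the Jacobi SVD \cite{DV}.

The triangular factor of a randomly rotated matrix is rank revealing \cite{DDH,BDDR}.
Lemma~\ref{l_angles} uses that argument. By itself it gives $\beta(A_1)=O(n^4)$ with
constant probability, but not the logarithmic law. Stewart \cite{Stewart} and Todd
\cite{Todd} showed that the weighted pseudoinverses of a fixed matrix are bounded uniformly
over all diagonal weights. Lemma~\ref{l_weighted} is a probabilistic counterpart, and
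extends a theorem of Sankar, Spielman and Teng \cite{SST} from inverses to weighted
pseudoinverses.

\subsection{Overview}
We first reduce the rounding error analysis to the scaled condition number
(Section~\ref{s_scale}). We then prove the logarithmic law (Section~\ref{s_log}), derive
sketch-independent bounds and the floating point result (Section~\ref{s_tail}), and treat
rank-deficient sketches (Section~\ref{s_sing}). Section~\ref{s_exp} relates the results to
the experiments in \cite{GI} and states their limits.

\subsection{Notation}
Throughout, $m\geq n\geq3$. Singular values are in decreasing order, $\|\cdot\|$ is the
two-norm, $X^\dagger$ is the Moore-Penrose inverse, and $\kappa(X)\equiv\|X\|\|X^\dagger\|$.
Exact triangular QR factors have a positive diagonal. The canonical vectors are $e_j$.
A Haar matrix is uniformly distributed on the orthogonal group, and a Gaussian matrix has
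independent standard normal entries. We abbreviate $h_j\equiv\sqrt{j(n-j)}$,
$0\leq j\leq n$. This sequence is concave, and convexity of $1/\sqrt{x(n-x)}$ gives
\begin{equation}\label{e_h}
\sum_{j=1}^{n-1}\frac1{h_j}\leq\int_0^n\frac{dx}{\sqrt{x(n-x)}}=\pi .
\end{equation}

\section{Preconditioned Cholesky-QR and column scaling}\label{s_scale}
We define the scaled condition number in Section~\ref{s_exact}, state deterministic
perturbation bounds in Section~\ref{s_pert}, and prove the main one in Section~\ref{s_pfp}.

\subsection{The algorithm in exact arithmetic}\label{s_exact}
Algorithm~\ref{alg} is \textit{rpCholesky-QR} from \cite{GI}, with a general sketch.

\begin{algorithm}
\caption{Cholesky-QR with a sketched preconditioner}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$ and $\Omega\in\R^{c\times m}$ with $\rank(\Omega A)=n$
\ENSURE Thin QR factorization $A=QR$
\STATE Sketch and factor $\Omega A=Q_sR_s$
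\STATE Solve $A_1=AR_s^{-1}$
\STATE Multiply $G_1=A_1^TA_1$
\STATE Factor $G_1=R_2^TR_2$
\STATE Solve $Q=A_1R_2^{-1}$
\STATE Multiply $R=R_2R_s$
\end{algorithmic}
\end{algorithm}

The upper triangular matrix $T=(t_{ij})\equiv R_sR^{-1}$ satisfies
\begin{equation}\label{e_T}
\Omega Q=Q_sT,\qquad A_1=QT^{-1},\qquad A_1^\dagger=TQ^T .
\end{equation}
Thus $T$ is the triangular factor of $\Omega Q$, its singular values are
$\omega_1\geq\cdots\geq\omega_n$, and $\kappa(A_1)=\omega_1/\omega_n$
\cite[Section 4]{GI}. The $\omega_j$ depend on $A$ only through its column space.

For $X$ of full column rank, the \emph{scaled condition number} is
\[
\beta(X)\equiv\sum_{j=1}^n\|Xe_j\|\,\|e_j^TX^\dagger\|
=\min_{D}\|XD^{-1}\|_F\|DX^\dagger\|_F\ \geq n,
\]
where $D$ ranges over the positive diagonal matrices. The equality follows from the
Cauchy-Schwarz inequality. The minimum is attained at
$d_{jj}^2=\|Xe_j\|/\|e_j^TX^\dagger\|$, where both Frobenius norms equal $\sqrt{\beta(X)}$.
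From (\ref{e_T}),
\[
\beta(A_1)=\sum_{j=1}^n\beta_j,\qquad \beta_j\equiv\|T^{-1}e_j\|\,\|e_j^TT\| .
\]
To control errors in the sketch we also need
\[
\alpha_j\equiv\|(T_{1:j,1:j})^{-1}\|,\qquad \tau_j\equiv\|T_{j:n,j:n}\|,\qquad
\Gamma\equiv\sum_{j=1}^n\alpha_j\tau_j .
\]
Since $\|T^{-1}e_j\|\leq\alpha_j$ and $\|e_j^TT\|\leq\tau_j$, we have $\beta(A_1)\leq\Gamma$.

\subsection{Perturbation analysis}\label{s_pert}
We use the standard floating point model without underflow or overflow. Assume $(m+1)u<1$,
and set $\gamma\equiv(m+1)u/(1-(m+1)u)$. Hats denote computed quantities, and the computed
Gram matrix is symmetric. Lines 2--6 satisfy the componentwise bounds
\cite[Section 3.5, Theorems 8.5 and 10.3]{Higham}
\begin{align}
\wh A_1\wh R_s&=A+E_s, & |E_s|&\leq\gamma\,|\wh A_1||\wh R_s|,\label{e_s}\\
\wh G_1&=\wh A_1^T\wh A_1+E_1, & |E_1|&\leq\gamma\,|\wh A_1|^T|\wh A_1|,\label{e_1}\\
\wh R_2^T\wh R_2&=\wh G_1+E_2, & |E_2|&\leq\gamma\,|\wh R_2|^T|\wh R_2|,\label{e_2}\\
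\wh Q\wh R_2&=\wh A_1+E_3, & |E_3|&\leq\gamma\,|\wh Q||\wh R_2|,\label{e_3}\\
\wh R&=\wh R_2\wh R_s+E_4, & |E_4|&\leq\gamma\,|\wh R_2||\wh R_s|,\label{e_4}
\end{align}
where the last three presuppose that the Cholesky factorization completes.

\begin{theorem}\label{t_fp}
Let $\wh R_s$ be nonsingular and upper triangular, and let $b\geq\beta(A\wh R_s^{-1})$. If
\begin{equation}\label{e_ass}
20\,n\,\gamma\,b^2\kappa(A)\leq1,
\end{equation}
then lines 2--6 of Algorithm~\ref{alg} do not break down, and
\begin{equation}\label{e_concl}
\|I-\wh Q^T\wh Q\|\leq5\,\gamma\,b^2,\qquad
\frac{\|A-\wh Q\wh R\|}{\|A\|}\leq3\sqrt n\,\gamma\,b .
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{s_pfp}.
\end{proof}

As for line 1, we assume that $\wh R_s$ is, up to row signs, the exact triangular factor of
$\Omega A+\Delta$. A matrix product or fast transform followed by Householder QR gives
$\|\Delta\|_F\leq p\,u\,\|\Omega\|\|A\|$, where $p$ is a low-degree polynomial in the
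dimensions \cite[Theorem 19.4]{Higham}. Define
\begin{equation}\label{e_theta}
\theta\equiv\|\Delta\|_F\|R_s^{-1}\| .
\end{equation}
A small $\theta$ means that $\Omega A$ has full numerical rank. With the above bound on
$\Delta$ we have $\theta\leq p\,u\,\kappa(A)\|\Omega\|/\omega_n$.

\begin{lemma}\label{l_sketch}
If $\theta\leq1/4$, then $\wh R_s$ is nonsingular and
$\beta(A\wh R_s^{-1})\leq\beta(A_1)+9\,\theta\,\Gamma$.
\end{lemma}

\begin{proof}
Row signs do not affect $\beta$, so we ignore them. Then $K\equiv\wh R_sR_s^{-1}$ is the
triangular factor of $Q_s+\Delta R_s^{-1}$. Hence $\sigma_n(K)\geq1-\theta$ and
$\|K^TK-I\|_F\leq2\theta+\theta^2$, so that
\[
\|K-K^{-T}\|_F=\|K^{-T}(K^TK-I)\|_F\leq3\theta .
\]
The matrix $K$ is upper triangular, $K^{-T}$ is lower triangular, and $1$ lies between
$k_{ii}$ and $1/k_{ii}$. Therefore $\|K-I\|_F\leq3\theta$ and $\|K^{-1}-I\|_F\leq3\theta$.
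Now $A\wh R_s^{-1}=Q(KT)^{-1}$, and triangularity gives
\[
\|T^{-1}K^{-1}e_j\|\leq\|T^{-1}e_j\|+3\theta\alpha_j,\qquad
\|e_j^TKT\|\leq\|e_j^TT\|+3\theta\tau_j .
\]
Multiply these, sum over $j$, and use $6\theta+9\theta^2\leq9\theta$.
\end{proof}

\begin{remark}\label{r_worst}
Up to dimensional factors, $\beta(A_1)^2$ is the correct error amplification. Suppose that
the $j$th diagonal entry of $G_1$ is multiplied by $1+u$, and that no other error occurs.
Since $(G_1)_{jj}(G_1^{-1})_{jj}=\beta_j^2$, the matrix $\wh Q^T\wh Q$ has the eigenvalue
$1/(1+u\beta_j^2)$. Some $j$ has $\beta_j\geq\beta(A_1)/n$.

For an unfavorable basis of the column space, scaling gains nothing. Let $v_1$ and $v_n$ be
unit right singular vectors of the restricted sketch for $\omega_1$ and $\omega_n$, and let
the first column of $A$ be $\omega_nv_1+\omega_1v_n$. Then
$\beta_1=\|T^TTe_1\|/\|Te_1\|^2=(\kappa(A_1)+\kappa(A_1)^{-1})/2$.
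\end{remark}

\subsection{Proof of Theorem~\ref{t_fp}}\label{s_pfp}
Choose $D$ so that $X\equiv A\wh R_s^{-1}D^{-1}$ has $\|X\|_F=\|X^\dagger\|_F\leq\sqrt b$, and set
\[
S\equiv D\wh R_s,\qquad \wh X\equiv\wh A_1D^{-1},\qquad C\equiv\wh R_2D^{-1}.
\]
The bounds (\ref{e_s})--(\ref{e_4}) are invariant under this scaling. From $b\geq n\geq3$ and
(\ref{e_ass}) we have $\gamma b^2\kappa(A)\leq1/60$ and $\gamma\leq1/540$. There are four steps.

\begin{enumerate}
\item Bound the computed preconditioned matrix. From $S=X^\dagger A$ and $S^{-1}=A^\dagger X$
we get $\|S\|_F\leq\sqrt b\,\|A\|$ and $\|S^{-1}\|\leq\sqrt b\,\|A^\dagger\|$. By (\ref{e_s}),
\[
\|\wh X-X\|_F=\|E_sS^{-1}\|_F\leq\gamma\,b\,\kappa(A)\|\wh X\|_F\leq\frac{\|\wh X\|_F}{60\,b}.
\]
Hence $\|\wh X\|_F\leq1.01\sqrt b$ and $\sigma_n(\wh X)\geq0.98/\sqrt b$.

\item Show that the Cholesky factorization completes. By (\ref{e_1}), the matrix
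$D^{-1}\wh G_1D^{-1}$ has trace at most $1.03\,b$ and smallest eigenvalue at least $0.94/b$.
After scaling to unit diagonal, the smallest eigenvalue is at least $0.9/b^2\geq18n\gamma$.
This exceeds $n\gamma/(1-\gamma)$, which is sufficient for completion
\cite[Theorem 10.7]{Higham}.

Taking traces in the scaled form of (\ref{e_2}) gives $\|C\|_F^2\leq1.04\,b$. Therefore
\[
\|C^TC-\wh X^T\wh X\|\leq\gamma\big(\|\wh X\|_F^2+\|C\|_F^2\big)\leq2.1\,\gamma b,
\qquad \|C^{-1}\|^2\leq1.1\,b .
\]

\item Bound the deviation from orthonormality. By step 2, $Q_0\equiv\wh XC^{-1}$ satisfies
$\|I-Q_0^TQ_0\|\leq2.4\,\gamma b^2$ and $\|Q_0\|\leq1.02$. By (\ref{e_3}) and $\sqrt n\leq b$,
\[
\|\wh Q-Q_0\|\leq\gamma\|\wh Q\|_F\|C\|_F\|C^{-1}\|\leq1.1\,\gamma b^2\|\wh Q\| .
\]
Thus $\|\wh Q\|\leq1.04$, and
$\|I-\wh Q^T\wh Q\|\leq2.4\,\gamma b^2+(\|Q_0\|+\|\wh Q\|)\|\wh Q-Q_0\|\leq5\gamma b^2$.

\item Bound the residual. We have $\wh Q\wh R-A=E_s+E_3\wh R_s+\wh QE_4$, whose norm is at most
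\[
\gamma\big(\|\wh X\|_F+\|\wh Q\|_F\|C\|_F+\|\wh Q\|\|C\|_F\big)\|S\|_F
\leq3\sqrt n\,\gamma\,b\,\|A\| .
\]
\end{enumerate}

\section{The logarithmic law}\label{s_log}
We describe the inputs in Section~\ref{s_models} and state the law in Section~\ref{s_law}.
Section~\ref{s_small} analyzes blocks of order two and three, from which
Section~\ref{s_plog} assembles the proof.

\subsection{Input models}\label{s_models}
Fix $U\in\R^{m\times n}$ with orthonormal columns and a nonsingular $M\in\R^{n\times n}$.
Every matrix of full column rank has the form $UM$. We consider two ways of randomizing it.
\begin{description}
\item[Haar model:] $A=UZM$, where $Z$ is a Haar matrix. The column space, singular values and
right singular vectors are arbitrary. The left singular vectors are uniformly distributed
within the column space.
\item[Smoothed model:] $A=U(I+\varepsilon G/\sqrt n)M$, where $G$ is Gaussian and
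$0<\varepsilon\leq1$.
\end{description}
The sketch is any fixed matrix, and may be chosen with knowledge of $U$ and $M$. Random
sketches that are independent of $Z$ or $G$ are covered by conditioning. Neither model
changes the column space. In particular, neither improves the coherence or $\kappa(A_1)$,
and the $\omega_j$ are deterministic.

Both models have the same normal form. Rotate $U$ so that $U^T\Omega^T\Omega U$ is diagonal,
and absorb this rotation and the orthogonal QR factor of $M$ into the random matrix. Then
\begin{equation}\label{e_normal}
Q=UW,\qquad B\equiv\Omega U,\qquad B^TB=\diag(\omega_1^2,\ldots,\omega_n^2),
\end{equation}
and $T$ is the triangular factor of $BW$. Here $W$ is distributed as the orthogonal QR factor of
\begin{equation}\label{e_Y}
Y=\overline Y+\varepsilon G/\sqrt n,\qquad \|\overline Y\|\leq1 .
\end{equation}
In the smoothed model $\overline Y$ is a fixed orthogonal matrix. In the Haar model $W$ is a
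Haar matrix, and we set $\overline Y=0$ and $\varepsilon=1$.

\subsection{The expected scaled condition number}\label{s_law}

\begin{theorem}\label{t_log}
Let $A$ follow the Haar model, let $\Omega$ be any sketch with $\omega_n>0$, and define
\[
L\equiv\sum_{j=1}^{n-1}\sqrt{j(n-j)}\,\ln\frac{\omega_j}{\omega_{j+1}} .
\]
Then
\[
\frac{n+L}{2300}\ \leq\ \E\,\beta(A_1)\ \leq\ 2n+48L\ \leq\ 2n+24\,n\ln\kappa(A_1).
\]
\end{theorem}

\begin{proof}
See Section~\ref{s_plog}.
\end{proof}

We have not optimized the constants. The theorem has the following consequences.
\begin{enumerate}
\item A matrix with orthonormal columns has $\beta=n$. An arbitrary sketch is therefore
within a factor $O(1+\ln\kappa(A_1))$ of a perfect one. The lower bound shows that the
estimate is of the right order for each individual sketch.
\item A few badly distorted directions cost less. If $\omega_1/\omega_{n-k}\leq\kappa_0$, then
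$L\leq\frac n2\ln\kappa_0+\sqrt{kn}\,\ln\kappa(A_1)$. For bounded $\kappa_0$ we get
$\E\,\beta(A_1)=O(n)$ even when $\kappa(A_1)=\exp(\sqrt{n/k})$.
\item The randomness may come from the sketch. If the distribution of $\Omega$ is invariant
under orthogonal transformations from the right, then so is that of $\Omega Q$. The theorem
then holds for every fixed $A$, conditionally on the $\omega_j$.
\item The theorem also describes the randomized URV factorization \cite{DDH}. For
\emph{every} nonsingular matrix with singular values $\omega_j$, the triangular factor is a
diagonal matrix times a matrix whose expected Frobenius condition number is of order $n+L$.
\end{enumerate}

The idea of the proof is that, by symmetry, $\E\beta_j$ can be estimated from the diagonal
block of $T$ of order three centered at $j$. For such a block, the relevant off-diagonal
entries are comparable to the expected decrease of $\ln t_{jj}$. These decreases can then be
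summed by parts.

\subsection{Blocks of order two and three}\label{s_small}
For $\nu_1\geq\cdots\geq\nu_k>0$, let $\mathcal T(\nu)$ be the distribution of the triangular
factor of $\diag(\nu)V$, where $V$ is a Haar matrix of order $k$. In the Haar model,
$T\sim\mathcal T(\omega)$.

\begin{lemma}\label{l_block}
Let $T\sim\mathcal T(\omega)$, and let $T_J$ be the diagonal block on an interval $J$ of
indices. Conditionally on its singular values $\nu$, the block has distribution
$\mathcal T(\nu)$.
\end{lemma}

\begin{proof}
Let $V$ be an independent Haar matrix acting on $J$. The triangular factor of $T\diag(I,V,I)$
has the same distribution as $T$. It is obtained by an orthogonal transformation of the rows
in $J$, so its block on $J$ is the triangular factor of $T_JV$.
\end{proof}

Abbreviate $\psi(s)\equiv\min\{s,s^2\}$. Since $s^{-2}\ln\cosh s$ decreases and
$s^{-1}\ln\cosh s$ increases for $s>0$, we have
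\begin{equation}\label{e_psi}
\psi(s)/5\leq2\ln\cosh(s/2)\leq\psi(s),\qquad \ln\cosh s\geq0.43\,\psi(s),\qquad s\geq0 .
\end{equation}

\begin{lemma}\label{l_two}
Let $T\sim\mathcal T(\nu_1,\nu_2)$ and $s\equiv\ln(\nu_1/\nu_2)$. Then
\[
\E\ln\frac{t_{11}}{t_{22}}=2\ln\cosh\frac s2,\qquad
\E\frac{|t_{12}|}{t_{11}}=\frac{2s}{\pi},\qquad \frac{|t_{12}|}{t_{11}}\leq\sinh s .
\]
\end{lemma}

\begin{proof}
With a uniform angle $\phi$ we have $t_{11}=|\nu_1\cos\phi+i\nu_2\sin\phi|$ and
\begin{equation}\label{e_angle}
\frac{|t_{12}|}{t_{11}}
=\frac{(\nu_1^2-\nu_2^2)|\sin\phi\cos\phi|}{\nu_1^2\cos^2\phi+\nu_2^2\sin^2\phi}
=\Big|\frac{d}{d\phi}\ln t_{11}\Big| .
\end{equation}
Jensen's formula gives $\E\ln t_{11}=\ln((\nu_1+\nu_2)/2)$. Together with
$t_{11}t_{22}=\nu_1\nu_2$, this proves the first claim. The total variation of $\ln t_{11}$ on
$[0,2\pi]$ is $4s$, which proves the second. The third follows from the arithmetic-geometric
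mean inequality in the denominator of (\ref{e_angle}).
\end{proof}

\begin{lemma}\label{l_three}
Let $T\sim\mathcal T(\nu_1,\nu_2,\nu_3)$ and $\zeta\equiv|t_{12}t_{23}|/(t_{11}t_{22})$. Then
\[
\frac1{1600}\,\E\ln\frac{t_{11}}{t_{33}}\ \leq\ \E\zeta\ \leq\ 12.6\ \E\ln\frac{t_{11}}{t_{33}} .
\]
\end{lemma}

\begin{proof}
Let $s\equiv\ln(\nu_1/\nu_3)$. It suffices to show
\begin{equation}\label{e_four}
\psi(s)/9\leq\E\ln(t_{11}/t_{33})\leq2\psi(s),\qquad
\psi(s)/800\leq\E\zeta\leq1.4\,\psi(s).
\end{equation}
Let $s'$ and $s''$ be the logarithms of the condition numbers of the leading and trailing
diagonal blocks of order two. By interlacing, $s',s''\leq s$. Write $T^TT=V^T\Lambda V$ with
$\Lambda\equiv\diag(\nu_i^2)$ and $V=[v_1\ v_2\ v_3]$. Let
$z\equiv(T_{1:2,1:2})^{-1}T_{1:2,3}$, so that $z_2=t_{23}/t_{22}$. Then
\begin{equation}\label{e_entries}
t_{11}^2=v_1^T\Lambda v_1,\quad t_{33}^{-2}=v_3^T\Lambda^{-1}v_3,\quad
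\frac{t_{1i}}{t_{11}}=\frac{v_1^T\Lambda v_i}{v_1^T\Lambda v_1},\quad
z_i=-\frac{v_i^T\Lambda^{-1}v_3}{v_3^T\Lambda^{-1}v_3}.
\end{equation}

\begin{enumerate}
\item Bound the decrease of the diagonal. The upper bound follows from Lemmas~\ref{l_block}
and~\ref{l_two}, applied to the two blocks, and (\ref{e_psi}). For the lower bound, let $w$ be
uniform on the unit sphere of $\R^3$. By (\ref{e_entries}),
\[
\E\ln\frac{t_{11}}{t_{33}}=\tfrac12\,\E\ln\big[(w^T\Lambda w)(w^T\Lambda^{-1}w)\big].
\]
The product in brackets equals
\[
1+\sum_{i<k}w_i^2w_k^2\Big(\frac{\nu_i}{\nu_k}-\frac{\nu_k}{\nu_i}\Big)^2
\ \geq\ 1+4w_1^2w_3^2\sinh^2s .
\]
Since $4w_1^2w_3^2\leq1$, concavity shows that its logarithm is at least
$8w_1^2w_3^2\ln\cosh s$. Now use $\E\,w_1^2w_3^2=1/15$ and (\ref{e_psi}).

\item Bound $\E\zeta$ from above. If $s\leq1$, then Lemma~\ref{l_two} gives
$\zeta\leq\sinh^2s\leq1.4\,s^2$. For any $s$, back substitution gives
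$\zeta=|t_{13}/t_{11}-z_1|$. By (\ref{e_entries}), $t_{13}/t_{11}$ is distributed as
$t_{12}/t_{11}$, and $z_1$ as $z_2$. Hence
$\E\zeta\leq\frac2\pi\E(s'+s'')\leq\frac4\pi s\leq1.4\,s$.

\item Bound $\E\zeta$ from below. By (\ref{e_entries}), $\zeta$ is unchanged when $\Lambda$ is
inverted and $v_1$, $v_3$ are exchanged. We may therefore assume
$\nu_2/\nu_3\geq\nu_1/\nu_2$, and we scale so that $\nu_3=1$. Then
$q\equiv\nu_2^{-2}\leq e^{-s}$.

Condition on $w\equiv v_3$. This fixes $s'$ and $\|z\|$, while $v_1$ and $v_2$ rotate in the
plane $w^\perp$ by a uniform angle $\phi$. By (\ref{e_angle}) and (\ref{e_entries}), for some
fixed $\phi_0$,
\[
\frac{|t_{12}|}{t_{11}}\geq\tfrac12(1-e^{-2s'})|\sin2\phi|,\qquad
|z_2|=\|z\|\,|\cos(\phi-\phi_0)| .
\]
Since $\E|\sin2\phi\cos(\phi-\phi_0)|\geq\E[\sin^22\phi\,\cos^2(\phi-\phi_0)]=1/4$, we obtain
\[
\E[\zeta\mid w]\geq\tfrac18(1-e^{-2s'})\|z\| .
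\]
The quadratic form $\Lambda$ on $w^\perp$ has largest eigenvalue at least $\nu_2^2$. Its
smallest eigenvalue is at most the Rayleigh quotient of $(0,w_3,-w_2)^T$. Hence
$1-e^{-2s'}\geq(1-q)w_2^2$.

Next, $\xi\equiv w^T\Lambda^{-1}w\leq w_3^2+q(1-w_3^2)$, and
$\|z\|=\|\Lambda^{-1}w-\xi w\|/\xi$. The third coordinate alone gives
\[
\|z\|\geq\frac{|w_3|(1-\xi)}{\xi}\geq(1-q)\,\frac{|w_3|(1-w_3^2)}{w_3^2+q}.
\]
The variable $|w_3|$ is uniform on $[0,1]$, and $\E[w_2^2\mid w_3]=(1-w_3^2)/2$. Therefore
\[
\E\zeta\geq\frac{(1-q)^2}{16}\int_0^{1/\sqrt2}\frac{t(1-t^2)^2}{t^2+q}\,dt
\geq\frac{(1-e^{-s})^2}{128}\,\ln\Big(1+\frac{e^s}2\Big).
\]
Finally, $(1-e^{-s})^2\geq0.399\min\{1,s^2\}$ and $\ln(1+e^s/2)\geq\max\{0.405,\,s/2\}$.
This completes the proof of (\ref{e_four}).\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{t_log}}\label{s_plog}
Define
\[
d_j\equiv\E\ln\frac{t_{jj}}{t_{j+1,j+1}},\qquad H\equiv\sum_{j=1}^{n-1}h_jd_j .
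\]
Let $s_j$ be the logarithm of the condition number of the block of $T$ on $\{j,j+1\}$.
Lemmas~\ref{l_block} and~\ref{l_two} and (\ref{e_psi}) give $d_j\geq\E\psi(s_j)/5\geq0$.
The proof has five steps.

\begin{enumerate}
\item Reduce $\beta_j$ to a block of order three. Set
\[
x_j\equiv(T_{j,j+1:n})^T/t_{jj}\in\R^{n-j},\qquad
y_j\equiv(T_{1:j-1,1:j-1})^{-1}T_{1:j-1,j}\in\R^{j-1},
\]
where empty vectors have norm zero. Then $\beta_j^2=(1+\|x_j\|^2)(1+\|y_j\|^2)$, so
\begin{equation}\label{e_bj}
\|x_j\|\|y_j\|\leq\beta_j\leq1+\|x_j\|+\|y_j\|+\|x_j\|\|y_j\| .
\end{equation}
Replacing $W$ by $W\diag(V_1,1,V_2)$, with $V_1$ and $V_2$ orthogonal, replaces $(y_j,x_j)$ by
$(V_1^Ty_j,V_2^Tx_j)$. Given the two norms, the directions of $x_j$ and $y_j$ are therefore
independent and uniform. The first entry of $x_j$ is $t_{j,j+1}/t_{jj}$, and the last entry of
$y_j$ is $t_{j-1,j}/t_{j-1,j-1}$.

Let $a_k$ be the mean absolute value of a coordinate of a uniform unit vector in $\R^k$, so
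that $\sqrt{2/(\pi k)}\leq a_k\leq1/\sqrt k$. Let $\zeta_j$ be the quantity $\zeta$ of
Lemma~\ref{l_three} for the block on $\{j-1,j,j+1\}$. With Lemmas~\ref{l_block}
and~\ref{l_two},
\begin{align}
a_{n-j}\,\E\|x_j\|&=a_j\,\E\|y_{j+1}\|=\tfrac2\pi\,\E s_j, && 1\leq j\leq n-1,\label{e_lin}\\
a_{j-1}a_{n-j}\,\E\|x_j\|\|y_j\|&=\E\zeta_j, && 2\leq j\leq n-1.\label{e_prod}
\end{align}

\item Bound the linear terms. For $s\geq0$ and $k\in\{j,n-j\}$,
\[
\sqrt k\,s\leq h_j\psi(s)+\frac k{4h_j}.
\]
This follows from $\sqrt k\leq h_j$ if $s\geq1$, and from the arithmetic-geometric mean
inequality if $s\leq1$. With (\ref{e_lin}), $\sqrt{2/\pi}\leq0.8$ and (\ref{e_h}),
\[
\sum_{j=1}^n\E(\|x_j\|+\|y_j\|)\leq0.8\sum_{j=1}^{n-1}\Big(10\,h_jd_j+\frac n{4h_j}\Big)
\leq8H+n .
\]

\item Bound the products from both sides. By (\ref{e_prod}) and Lemmas~\ref{l_block}
and~\ref{l_three},
\[
\frac{d_{j-1}+d_j}{1600}\leq\frac{\E\|x_j\|\|y_j\|}{\sqrt{(j-1)(n-j)}}\leq20\,(d_{j-1}+d_j),
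\qquad2\leq j\leq n-1 .
\]
In the sum of the terms $\sqrt{(j-1)(n-j)}\,(d_{j-1}+d_j)$, the coefficient of $d_j$ is
$\sqrt{(j-1)(n-j)}+\sqrt{j(n-j-1)}$. Since $n\geq3$, it lies between $h_j/\sqrt2$ and $2h_j$.
Together with (\ref{e_bj}) and step 2, this gives
\begin{equation}\label{e_H}
H/2263\leq\E\,\beta(A_1)\leq2n+48H .
\end{equation}

\item Show that $H\leq L$. Let $p_j\equiv\sum_{i\leq j}(\ln\omega_i-\E\ln t_{ii})$, so that
$p_0=p_n=0$. Summation by parts, with $h_0=h_n=0$, gives
\begin{equation}\label{e_parts}
L-H=\sum_{j=1}^{n-1}h_j(2p_j-p_{j-1}-p_{j+1})=\sum_{j=1}^{n-1}p_j(2h_j-h_{j-1}-h_{j+1}).
\end{equation}
The coefficients of $p_j$ in the last sum are nonnegative by concavity. By (\ref{e_normal})
and the Cauchy-Binet formula,
\[
\prod_{i\leq j}t_{ii}^2=\sum_{|J|=j}(\det W_{J,1:j})^2\prod_{i\in J}\omega_i^2,
\qquad \sum_{|J|=j}(\det W_{J,1:j})^2=1 .
\]
Hence $0\leq p_j\leq\overline p_j\equiv-\E\ln|\det W_{1:j,1:j}|$. In particular, $H\leq L$.

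\item Show that $H\geq L-\pi n$. Let $\ell_k$ be the expected logarithm of a $\chi$ variable
with $k$ degrees of freedom. This sequence increases, and the recurrence for the digamma
function gives $\ell_{k+2}-\ell_k=1/k$. Realize $W$ as the orthogonal factor of a Gaussian
matrix $G$. The $i$th diagonal entry of the triangular factor is a $\chi$ variable with
$n-i+1$ degrees of freedom, and $\E\ln|\det G_{1:j,1:j}|=\ell_1+\cdots+\ell_j$. Thus
$\overline p_j=\sum_{i\leq j}(\ell_{n-i+1}-\ell_i)$, with $\overline p_0=\overline p_n=0$, and
\[
2\overline p_j-\overline p_{j-1}-\overline p_{j+1}
=(\ell_{n-j+1}-\ell_{n-j})+(\ell_{j+1}-\ell_j)\leq\frac1{n-j}+\frac1j=\frac n{h_j^2}.
\]
Replace $p_j$ by $\overline p_j$ in the last sum of (\ref{e_parts}) and reverse the summation
by parts. By (\ref{e_h}), this gives $L-H\leq n\sum_j1/h_j\leq\pi n$.
\end{enumerate}
The upper bounds in the theorem follow from (\ref{e_H}), step 4 and $h_j\leq n/2$. For the
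lower bound, add $2263\,\E\beta(A_1)\geq L-\pi n$ and $(1+\pi)\,\E\beta(A_1)\geq(1+\pi)n$.

\section{Stability with an arbitrary sketch of full rank}\label{s_tail}
We state a sketch-independent bound and the floating point result in Section~\ref{s_tstate}.
Auxiliary results are in Section~\ref{s_aux}, and the proofs in Section~\ref{s_ptail}.

\subsection{Probabilistic error bounds}\label{s_tstate}
The expectation in Theorem~\ref{t_log} is unbounded as the sketch deteriorates. The next
theorem shows that the typical value stays bounded, and that a small perturbation suffices
for this.

\begin{theorem}\label{t_tail}
Let $A$ follow the smoothed model, or the Haar model with $\varepsilon=1$. Let $\Omega$ be any
sketch with $\omega_n>0$, and let $0<\delta<1$. With probability at least $1-\delta-e^{-2n}$,
\[
\beta(A_1)\leq\frac{121\,n^2}{\varepsilon\,\delta}\,\ln\frac n\delta .
\]
\end{theorem}

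\begin{theorem}\label{t_main}
Under the assumptions of Theorem~\ref{t_tail}, set
\[
b\equiv\frac{3n+48L}{\delta}\quad\text{in the Haar model},\qquad\text{or}\qquad
b\equiv\frac{122\,n^2}{\varepsilon\,\delta}\ln\frac n\delta\quad\text{in either model}.
\]
With probability at least $1-2\delta-e^{-2n}$, the following holds for all rounding errors
allowed in Section~\ref{s_pert}. If
\begin{equation}\label{e_rank}
8100\,n^3\theta\leq\varepsilon^2\delta^2\qquad\text{and}\qquad20\,n\,\gamma\,b^2\kappa(A)\leq1,
\end{equation}
then Algorithm~\ref{alg} does not break down, and (\ref{e_concl}) holds. In particular, the
first choice of $b$ gives
\[
\|I-\wh Q^T\wh Q\|\leq\frac{45\,\gamma\,n^2}{\delta^2}\big(1+8\ln\kappa(A_1)\big)^2,\qquad
\frac{\|A-\wh Q\wh R\|}{\|A\|}\leq\frac{9\,\gamma\,n^{3/2}}{\delta}\big(1+8\ln\kappa(A_1)\big).
\]
\end{theorem}

We comment on the scope of Theorem~\ref{t_main}.
\begin{enumerate}
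\item Conditions (\ref{e_rank}) say that $\Omega A$ and $A$ have full numerical rank, with a
polynomial margin. They do not require $u\,\kappa(A_1)^2<1$. The Gram matrix $G_1$ may be
numerically singular in the two-norm.
\item The second choice of $b$ gives error bounds that involve neither $\kappa(A)$ nor
$\kappa(A_1)$.
\item For an example, fix the dimensions and $\delta$, let $\|\Omega\|=\omega_1$, and let
$\kappa(A)=\kappa(A_1)=u^{-0.49}$ with $u\to0$. Then (\ref{e_rank}) eventually holds. Quadratic
growth would give a deviation from orthonormality of order $u^{0.02}$, and linear growth
$u^{0.51}$. Theorem~\ref{t_main} gives $O(u)$.
\end{enumerate}

\subsection{Auxiliary results}\label{s_aux}
We use two published bounds. A Gaussian matrix of order $n$ satisfies $\|G\|\leq4\sqrt n$ with
probability at least $1-e^{-2n}$ \cite[Theorem II.13]{DS}, so (\ref{e_Y}) implies
\begin{equation}\label{e_norm}
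\Prob(\|Y\|>5)\leq e^{-2n}.
\end{equation}
If $\overline X$ is a fixed square matrix of order $j$, $G$ is Gaussian and $\lambda>0$, then
\cite[Theorem 3.3]{SST}
\begin{equation}\label{e_sst}
\Prob\big(\|(\overline X+\lambda G)^{-1}\|>t\big)\leq\frac{2.35\sqrt j}{\lambda t},\qquad t>0 .
\end{equation}
The next lemma shows that nearly the same bound holds for weighted least squares, whatever the
weight.

\begin{lemma}\label{l_weighted}
Let $B$ be a fixed matrix with $n$ columns and rank $n$. Let
$X=\overline X+\lambda G\in\R^{n\times j}$ with $j<n$, where $\overline X$ is fixed and $G$ is
Gaussian. Then
\[
\Prob\big(\|(BX)^\dagger B\|>t\big)\leq\frac{3\sqrt n}{\lambda t},\qquad t>0 .
\]
\end{lemma}

\begin{proof}
We first show that for every fixed $z\in\R^n$,
\begin{equation}\label{e_vec}
\Prob\big(\|(BX)^\dagger Bz\|>t\big)\leq\sqrt{2/\pi}\,\frac{\|z\|}{\lambda t}.
\end{equation}
After scaling and an orthogonal change of coordinates we may assume $z=e_1$. We may also
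replace $B$ by its triangular factor. Partition
\[
B=\begin{bmatrix}b_{11}&f^T\\0&B'\end{bmatrix},\qquad X=\begin{bmatrix}g^T\\X'\end{bmatrix},
\]
and set $\wt g\equiv g+X'^Tf/b_{11}$ and $C\equiv(X'^TB'^TB'X')^{-1}$. Almost surely, $C$ exists
and is positive definite. The vector $x\equiv(BX)^\dagger Be_1$ minimizes
\[
\|B(Xx-e_1)\|^2=b_{11}^2(\wt g^Tx-1)^2+x^TC^{-1}x,
\qquad\text{so}\qquad x=\frac{C\wt g}{b_{11}^{-2}+\wt g^TC\wt g}.
\]
Let $v$ be a unit eigenvector for the largest eigenvalue of $C$. Then
$\|C\wt g\|^2\leq\|C\|\,\wt g^TC\wt g$ and $\wt g^TC\wt g\geq\|C\|(v^T\wt g)^2$. Hence
$\|x\|\leq1/|v^T\wt g|$. Conditionally on $X'$, the variable $v^T\wt g$ is normal with variance
$\lambda^2$. This proves (\ref{e_vec}).

As in \cite{SST}, now let $z$ be an independent Gaussian vector. For any fixed matrix $N$, the
event $\|Nz\|\geq\|N\|$ has probability at least $0.31$, as one sees by projecting $z$ on a
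dominant right singular vector. Averaging (\ref{e_vec}) over $z$ gives
$0.31\,\Prob(\|(BX)^\dagger B\|>t)\leq\sqrt{2n/\pi}/(\lambda t)$.
\end{proof}

Let $\mathcal W_j$ be the span of the first $j$ columns of $W$. Define
\[
\eta_j\equiv\|(W_{1:j,1:j})^{-1}\|,\qquad \eta_0\equiv1,\qquad \eta^2\equiv\sum_{j=1}^n\eta_j^2 .
\]
Since $\eta_0=\eta_n$, we have $\sum_{j=1}^n\eta_{j-1}\eta_j\leq\eta^2$ and
$\sum_{j=1}^n\eta_{j-1}\leq\sqrt n\,\eta$.

\begin{lemma}\label{l_angles}
In the normal form (\ref{e_normal}), where some $\omega_j$ may vanish, the following hold for
$1\leq j\leq n$.
\begin{enumerate}
\item Every $y\in\mathcal W_j$ satisfies $\|By\|\geq\omega_j\|y\|/\eta_j$.
\item For every $y\in\R^n$ there is $z\in y+\mathcal W_{j-1}$ with $\|z\|\leq\eta_{j-1}\|y\|$
and $\|Bz\|\leq\omega_j\|z\|$.
\item The event that $\|Y\|\leq5$ and $\eta>30\,n^2/(\varepsilon\delta)$ has probability at most
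$\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\mathcal W_j$ we have $\|By\|\geq\omega_j\|y_{1:j}\|$ and $\|y\|\leq\eta_j\|y_{1:j}\|$.
This proves the first claim.

For the second, take $z=y$ if $j=1$. Otherwise let $k=j-1$. The projector
$\Pi\equiv W_{:,1:k}(W_{1:k,1:k})^{-1}[I_k\ 0]$ onto $\mathcal W_k$ is neither $0$ nor $I$, so
$\|I-\Pi\|=\|\Pi\|=\eta_k$. Take $z=(I-\Pi)y$, whose first $k$ coordinates vanish.

For the third, the QR factorization of $Y$ gives $\eta_j\leq\|Y\|\,\xi_j$, where
$\xi_j\equiv\|(Y_{1:j,1:j})^{-1}\|$. By (\ref{e_sst}), $\Prob(\xi_j>t)\leq a/t$ with
$a\equiv3n/\varepsilon$. Hence $\E\min\{\xi_j^2,t^2\}\leq2at$. Markov's inequality, applied to
the sum of these truncated variables, gives $\Prob(\sum_j\xi_j^2>t^2)\leq2na/t$. Take
$t=2na/\delta$.
\end{proof}

Since $\|BWx\|=\|Tx\|$ for all $x$, we have the variational formulas
\begin{equation}\label{e_var}
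\frac1{\alpha_j}=\min_{y\in\mathcal W_j,\ \|y\|=1}\|By\|,\qquad
\tau_j=\max_{\|y\|=1}\ \min_{z\in y+\mathcal W_{j-1}}\|Bz\| .
\end{equation}
Lemma~\ref{l_angles} therefore gives $\alpha_j\tau_j\leq\eta_j\eta_{j-1}$, and so
\begin{equation}\label{e_Gamma}
\Gamma\leq\eta^2 .
\end{equation}

\subsection{Proofs of Theorems~\ref{t_tail} and~\ref{t_main}}\label{s_ptail}
The first two steps prove Theorem~\ref{t_tail}, and the third proves Theorem~\ref{t_main}.
\begin{enumerate}
\item Express $\beta(A_1)$ through weighted pseudoinverses. Let
$P_j\equiv\sum_{i\leq j}A_1e_ie_i^TA_1^\dagger$. Then $\beta_j=\|P_j-P_{j-1}\|$, with $P_0=0$ and
$\|P_n\|=1$. Let $Y_j$ consist of the first $j$ columns of $Y$. The first $j$ columns of $A_1$
equal $UY_jN$ for a nonsingular $N$, and $BY_jN$ consists of the first $j$ columns of $Q_s$.
By (\ref{e_T}), $A_1^\dagger=Q_s^TBU^T$. Thus
\[
P_j=UY_jN(BY_jN)^TBU^T=UY_j(BY_j)^\dagger BU^T .
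\]
With $\chi_j\equiv\|(BY_j)^\dagger B\|$, we obtain
$\beta(A_1)\leq1+2\|Y\|\sum_{j=1}^{n-1}\chi_j$.

\item Bound the sum. Lemma~\ref{l_weighted} gives $\Prob(\chi_j>t)\leq a/t$ with
$a=3n/\varepsilon$. For $t\geq a$ it follows that $\E\min\{\chi_j,t\}\leq a(1+\ln(t/a))$, and so
\[
\Prob\Big(\sum_j\chi_j>t\Big)\leq\frac{na}t\Big(1+\ln\frac ta\Big).
\]
For $t=4a(n/\delta)\ln(n/\delta)$ the right side is at most $\delta$, because $n/\delta\geq3$.
Together with (\ref{e_norm}) and step 1, this proves Theorem~\ref{t_tail}.

\item Include the rounding errors. For the first choice of $b$, apply Markov's inequality to
Theorem~\ref{t_log}. For the second, use steps 1 and 2. Add (\ref{e_norm}),
Lemma~\ref{l_angles} and (\ref{e_Gamma}). With probability at least $1-2\delta-e^{-2n}$ we then
have both
\[
\beta(A_1)\leq b-n,\qquad \Gamma\leq\frac{900\,n^4}{\varepsilon^2\delta^2}.
\]
This event involves only exact quantities. On it, the first condition in (\ref{e_rank}) gives
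$\theta\leq1/4$ and $9\theta\Gamma\leq n$. Lemma~\ref{l_sketch} yields
$\beta(A\wh R_s^{-1})\leq b$, and Theorem~\ref{t_fp} applies. The last display in
Theorem~\ref{t_main} follows from $L\leq\frac n2\ln\kappa(A_1)$.
\end{enumerate}

\section{Rank-deficient sketches}\label{s_sing}
We now drop the remaining assumption on the sketch. Section~\ref{s_shift} states the results,
and Section~\ref{s_psing} proves the theorem.

\subsection{The shifted preconditioner}\label{s_shift}
For a fixed $\mu>0$, replace line 1 of Algorithm~\ref{alg} by
\[
\begin{bmatrix}\Omega A\\ \mu I\end{bmatrix}=Q_sR_s .
\]
We assume that the backward error $\Delta$ of this step satisfies $\|\Delta\|_F\leq\mu/4$. If
$\|\Delta\|_F\leq pu(\|\Omega\|\|A\|+\mu)$ and $pu\leq1/8$, then any
$\mu\geq8pu\|\Omega\|\|A\|$ ensures this. Write $\sigma_i\equiv\sigma_i(A)$, and define
\[
\rho\equiv1+\min_{0\leq r\leq\rank(\Omega U)}\frac{\sigma_{r+1}+\mu/\omega_r}{\sigma_n},
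\qquad\text{where}\quad\sigma_{n+1}\equiv0,\quad1/\omega_0\equiv0 .
\]

\begin{theorem}\label{t_sing}
Let $A$ follow the Haar model, let $\Omega\in\R^{c\times m}$ be arbitrary, and let $0<\delta<1$.
With probability at least $1-2\delta-2e^{-2n}$, for every $\Delta$ with $\|\Delta\|_F\leq\mu/4$,
\[
\beta(A\wh R_s^{-1})\leq b\equiv3000\,n^4\rho/\delta^2 .
\]
If this $b$ satisfies (\ref{e_ass}), then the shifted algorithm does not break down, and
(\ref{e_concl}) holds.
\end{theorem}

\begin{proof}
See Section~\ref{s_psing}.
\end{proof}

If $\omega_r\geq\mu/\sigma_n$, then $\rho\leq2+\sigma_{r+1}/\sigma_n$. Thus the $r$ largest
singular values of $A$ drop out of the bound, regardless of the distortion. For $\Omega=0$ we
have $\rho=1+\kappa(A)$, which is the behavior of basic Cholesky-QR. Cheap sketches with $O(n)$
rows need not be embeddings, but they do have nearly full numerical rank.

\begin{corollary}\label{c_cheap}
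Let $\Omega$ be a CountSketch with $c$ rows, or let $\Omega=\sqrt{m/c}\,SFD$ as in \cite{GI}.
Here $S$ samples $c$ rows uniformly with replacement, $D$ is diagonal with independent random
signs, and $F$ is orthogonal with $F_{ik}^2\leq2/m$. Let the singular values of $A$ form a
geometric sequence, and let $\mu\leq\sigma_n$. Then for every column space, with probability at
least $1-\delta$ over $\Omega$,
\[
\rho\leq3+\kappa(A)^{11n/(c\delta)} .
\]
\end{corollary}

\begin{proof}
We claim that $\E\|U^T\Omega^T\Omega U-I\|_F^2\leq6n^2/c$. For CountSketch the left side is at
most $(n^2+n)/c$ \cite{OSNAP}. For the other sketch, let $z_i^T$ be the rows of $FDU$. Given $D$,
the expectation is at most $(m/c)\sum_i\|z_i\|^4$. Moreover
$\E\|z_i\|^4\leq3(\E\|z_i\|^2)^2$, $\E\|z_i\|^2\leq2n/m$ and $\sum_i\|z_i\|^2=n$. This proves the
claim.

Let $k$ be the number of $\omega_i$ below $1/2$. Each contributes at least $9/16$ to the squared
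norm, so $k\leq11n^2/(c\delta)$ with probability at least $1-\delta$. For $r=n-k$ we have
$\mu/\omega_r\leq2\sigma_n$ and $\sigma_{r+1}/\sigma_n\leq\kappa(A)^{k/n}$.
\end{proof}

For such spectra, $c=O(n(1+\ln\kappa(A)))$ rows of CountSketch give $\rho=O(1)$ with constant
probability, whereas an embedding can require of order $n^2$ rows.

\subsection{Proof of Theorem~\ref{t_sing}}\label{s_psing}
The shifted step is line 1 of Algorithm~\ref{alg} for the sketch obtained by stacking $\Omega$ on
$\mu A^\dagger$. Let $\alpha_j$, $\tau_j$ and $\Gamma$ refer to this stacked sketch, while $B$
and $\omega_j$ still refer to $\Omega$. Then (\ref{e_var}) holds with $\|By\|$ replaced by
\[
\|y\|_\mu\equiv\big(\|By\|^2+\mu^2\|A^\dagger Uy\|^2\big)^{1/2}.
\]
The stacked sketch depends on $W$, so Theorem~\ref{t_tail} does not apply. We bound $\Gamma$
directly, in three steps.
\begin{enumerate}
\item Separate the shift. Lemma~\ref{l_angles} gives $\omega_j\alpha_j\leq\eta_j$ and
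$\tau_j\leq\eta_{j-1}(\omega_j+\mu/\sigma_n)$. Since $\alpha_j\leq\alpha_n$,
\[
\Gamma\leq\eta^2+\sqrt n\,\eta\,\alpha_n\,\mu/\sigma_n .
\]

\item Bound $\alpha_n$. Let $r$ attain the minimum in the definition of $\rho$; this index is
deterministic. Write the left singular vectors of $A$ as $U\wt W$, where $\wt W$ is a Haar
matrix. Set $\wt\eta\equiv\|(\wt W_{1:r,1:r})^{-1}\|\geq1$, or $\wt\eta\equiv1$ if $r=0$. Split
$y=f+g$, where $f$ is the orthogonal projection of $y$ on the first $r$ columns of $\wt W$. Then
\[
\|g\|\leq\frac{\sigma_{r+1}}\mu\|y\|_\mu,\qquad \|y_{1:r}\|\leq\frac{\|y\|_\mu}{\omega_r},\qquad
\|f\|\leq\wt\eta\,\|f_{1:r}\|\leq\wt\eta\,(\|y_{1:r}\|+\|g\|).
\]
Hence $\|y\|\leq2\wt\eta\,(1/\omega_r+\sigma_{r+1}/\mu)\|y\|_\mu$, which means
$\alpha_n\mu/\sigma_n\leq2\wt\eta\,(\rho-1)$.

\item Combine the bounds. Applying (\ref{e_norm}) and (\ref{e_sst}) to $\wt W$, as in the proof
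of Lemma~\ref{l_angles}, gives $\wt\eta\leq15n/\delta$ with probability at least
$1-\delta-e^{-2n}$. With the same probability, $\eta\leq30n^2/\delta$. When both hold, steps 1
and 2 give $\Gamma\leq900\,n^4\rho/\delta^2$. Since $\|R_s^{-1}\|\leq1/\mu$, we have
$\theta\leq1/4$. Lemma~\ref{l_sketch} and $\beta(A_1)\leq\Gamma$ yield
$\beta(A\wh R_s^{-1})\leq\frac{13}4\Gamma\leq b$. Theorem~\ref{t_fp} completes the proof.
\end{enumerate}

\section{Relation to the numerical experiments}\label{s_exp}
We report no new experiments, and instead relate the theorems to those in \cite[Section 5]{GI}.

\paragraph{The test matrices}
Both test families in \cite{GI} are products of a matrix with orthonormal columns and a
\texttt{randsvd} matrix, so they follow the Haar model. In the first family $U=[I_n\ 0]^T$, and
the sketch samples rows of a discrete cosine transform. Up to nonzero row scalings and column
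signs, the rows of $\Omega U$ are
\[
\big(\cos((2k+1)\phi_i)\big)_{k=0}^{n-1},\qquad \phi_i=\frac{\pi i}{2m}\in[0,\pi/2).
\]
The function $\cos((2k+1)\phi)/\cos\phi$ is a polynomial of degree $k$ in $\cos^2\phi$, so any
$n$ distinct rows are linearly independent. Theorems~\ref{t_log} and~\ref{t_tail} therefore apply
to \emph{every} sample that contains $n$ distinct rows.

\paragraph{Limits of the results}
Theorems~\ref{t_log} and~\ref{t_tail} place no restriction on $\kappa(A)$. The floating point
conclusions do, and they do not cover the value $\kappa(A)=10^{15}$ in double precision used in
\cite{GI}. Their dimensional factors are large, especially in Theorem~\ref{t_sing}, and they
improve on the quadratic bound only when $\kappa(A_1)$ exceeds a power of $n$. Thus they do not
reproduce the fitted linear estimate at moderate $\kappa(A_1)$. They show that, in the Haar model
and as long as the sketch has full numerical rank, neither quadratic nor linear growth can persist.

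\end{document}
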